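# Exact duality for Pareto minima and a classification of Banach lattices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lagrange duality in convex vector optimization is usually restricted to weakly or properly minimal points. We determine the Banach lattices $W$ in which this restriction can be removed, for programs with finitely many inequality constraints and continuous data on a $\sigma$-compact set. Some convex program satisfying Slater's condition has a Pareto minimum without a positive operator multiplier if and only if $W$ is the direct sum of two nonzero bands, the first with an order unit, the second with a $\sigma$-compact coinitial set of nonzero positive elements. Thus the Kuhn–Tucker theorem holds at every Pareto minimum in $C[0,1]$ and $L^p[0,1]$, although it fails in $\mathbb R^2$ and $\ell^p$. We also determine the lattices in which Slater's condition can be omitted, and the separable lattices in which convexity can be replaced by a necessary condition on the inactive constraints. In the latter, a single sequence of multipliers yields intermediate duality at all Pareto minima of a compact program.

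**Keywords:** vector optimization, Pareto minimality, exact duality, intermediate duality, Banach lattice, projection band.

## 1. Introduction

Let $W\neq\{0\}$ be a real Banach lattice with positive cone $C$, and put $C_0=C\setminus\{0\}$. Throughout the paper,

$$v<w \iff w-v\in C_0 .$$

For $A\subset W$, the set $\min A$ of (Pareto) *minimal* points consists of those $a_0\in A$ for which no $a\in A$ satisfies $a<a_0$. Given $f:X\to W$ and $g=(g_1,\dots,g_m):X\to\mathbb R^m$, we consider the program

$$\underset{x\in X,\ g(x)\le 0}{\text{minimize}}\ f(x). \tag{1}$$

Its *minimal values* are the elements of $\min\Phi$, where $\Phi=\{f(x):g(x)\le0\}$. Each $\xi=(\xi_1,\dots,\xi_m)\in C^m$ defines a positive operator $\xi y=\sum_i y_i\xi_i$ and a lagrangean

$$L(x,\xi)=f(x)+\xi g(x).$$

We call $\xi\in C^m$ a *multiplier* for $w_0\in\Phi$ if no $x\in X$ satisfies $L(x,\xi)<w_0$. In that case $w_0$ is a minimal value, $\xi g(x_0)=0$ for every feasible $x_0$ with $f(x_0)=w_0$, and $w_0\in\min L(X,\xi)$. Weak duality then makes $w_0$ a maximal point of $\bigcup_{\eta\in C^m}\min L(X,\eta)$. This is *exact duality* at $w_0$.

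Kuhn and Tucker (1951) introduced proper minimality to exclude the Pareto minima that have no multipliers with strictly positive weights. The standard exact duality theorems for convex programs concern properly minimal points (Nakayama, 1984; Luc, 1989), weakly minimal points (Dolecki and Malivert, 1993) or least elements (Zowe, 1977); see also Boţ, Grad and Wanka (2009). El Ghali (2000), whose paper is our starting point, derived the theorems of Nakayama and Luc from that of Dolecki and Malivert. In that paper one also finds a multiplier rule for weak solutions in Riesz spaces with an order unit, and the notion of intermediate duality, in which a sequence or filter of operators replaces a missing multiplier. The multipliers obtained there come from a separating functional and have rank one.

Arbitrary Pareto minima have been treated by changing the dual object. Martínez-Legaz (1988) used the lexicographic order, Che, Kim, Kojima and Ryan (2024) finite sequences of weights, and García-Castaño and Melguizo Padial (2019, 2026) convex processes. One may also approximate by properly minimal points, as in Arrow, Barankin and Blackwell (1953), but norm approximation can fail in $\ell^2$ (Daniilidis, De Bernardi and Miglierina, 2024).

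We keep the classical lagrangean and ask in which spaces $W$ every minimal value has a multiplier. We shall say that the program (1)

- is *convex* if the set $Q=\{(y,w): g(x)\le y,\ f(x)\le w\text{ for some }x\in X\}$ is convex, as it is when $X$, $f$ and $g$ are convex;
- satisfies *Slater's condition* if some $x\in X$ has $g_i(x)<0$ for all $i$;
- is *$\sigma$-compact* if $X$ is a Hausdorff space covered by compact sets $X_1,X_2,\dots$ on each of which $f$ and $g$ are norm continuous.

Every program with continuous data on an open or closed subset of $\mathbb R^d$ is $\sigma$-compact.

Without convexity, inactive constraints create an elementary obstruction. Call a minimal value $w_0$ *tight* if there is $I\subset\{1,\dots,m\}$ such that, for all $x\in X$,

$$f(x)\le w_0,\ \ g_i(x)\le0\ (i\in I)\ \Longrightarrow\ f(x)=w_0,\ \ g_i(x)=0\ (i\in I). \tag{2}$$

A value with a multiplier $\xi$ is tight, with $I=\{i:\xi_i\ne0\}$. We therefore consider three duality schemes, each regarded as a property of $W$.

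**(D1)** Every tight minimal value of every $\sigma$-compact program has a multiplier.

**(D2)** Every minimal value of every convex $\sigma$-compact program has a multiplier.

**(D3)** Every minimal value of every convex $\sigma$-compact program satisfying Slater's condition has a multiplier.

For an ideal $N$ of $W$, put $N_+=N\cap C$. An *order unit* of $N$ is an element $e\in N_+$ such that each element of $N$ is majorized by a multiple of $e$. We say that $N$ is *$\sigma$-minorized* if there is a $\sigma$-compact set $Z\subset N\cap C_0$ such that each element of $N\cap C_0$ majorizes an element of $Z$. The ideal $\{0\}$ has this property, with $Z=\emptyset$.

A *splitting* of $W$ is a decomposition $W=W_1\oplus W_2$ into ideals, where $W_1$ is nonzero and has an order unit, and $W_2$ is $\sigma$-minorized. It is *proper* if $W_2\ne\{0\}$. Our main result is the following classification.

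THEOREM 1.1 *Let $W\ne\{0\}$ be a Banach lattice.*

(i) *(D3) holds if and only if $W$ has no proper splitting.*

(ii) *(D2) holds if and only if $W$ has no splitting.*

(iii) *If $W$ is separable, (D1) holds if and only if $W$ is not $\sigma$-minorized.*

The classical spaces fall into four classes.

| $W$ | (D1) | (D2) | (D3) |
|---|---|---|---|
| $L^p[0,1]$, $1\le p<\infty$ | yes | yes | yes |
| $C_0(\mathbb R^d)$, $d\ge1$ | no | yes | yes |
| $\mathbb R$, $C[0,1]$, $L^\infty[0,1]$ | no | no | yes |
| $\mathbb R^n$ ($n\ge2$), $c_0$, $\ell^p$ | no | no | no |

For a compact metric space $T$ of criteria, (D3) holds in $C(T)$ exactly when $T$ is connected. In this sense, properness is needed in $\mathbb R^n$ because a finite set of criteria is disconnected.

Section 2 contains the main step: a minimal value without a multiplier produces a projection band. In Section 3 we derive optimality conditions, including results for reflexive decision spaces and a characterization of Pareto solutions that applies in $\mathbb R^n$. Section 4 deals with exact and intermediate duality without convexity. In Section 5 we complete the classification and examine its hypotheses.

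## 2. Minimal values without multipliers

We use the elementary theory of Banach lattices as presented in Meyer-Nieberg (1991). If $W=N\oplus N'$ with ideals $N$ and $N'$, these ideals are called *projection bands*. They are closed, $N'$ is the disjoint complement $N^\perp$ of $N$, and the associated projections are positive and continuous.

In this section semicontinuity will suffice. Call (1) *lower $\sigma$-compact* if $X$ is a Hausdorff space covered by compact sets $X_1,X_2,\dots$ such that, for each $j$, the functions $g_i$ are lower semicontinuous on $X_j$ and the set $\{(x,w)\in X_j\times W:f(x)\le w\}$ is closed. Every $\sigma$-compact program is lower $\sigma$-compact.

THEOREM 2.1 *Let $m=1$, let (1) be convex and lower $\sigma$-compact, and let $w_0$ be a minimal value without a multiplier. Then $W$ has a projection band $N\neq\{0\}$ with the following properties.*

(i) *There are $j$ and $r>0$ such that every $v\in N_+$ with $\|v\|\le r$ satisfies $v\le w_0-f(x)$ for some $x\in X_j$.*

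(ii) *For every $v\in N^\perp\cap C_0$ there are $x\in X$ and $t>0$ with $0<t(f(x)-w_0)^+\le v$.*

(iii) *If Slater's condition holds, then $N\ne W$.*

*Proof.* We may assume that $w_0=0$. Then $(0,0)\in Q$, and $P=\bigcup_{t>0}tQ$ is a convex cone containing $\mathbb R_+\times C$. By minimality,

$$(0,-d)\notin P\quad\text{for all } d>0. \tag{3}$$

*Step 1: a partition of $C$.* Put

$$U=\{\xi\in C:(1,-\xi)\in P\},\qquad V=\{\xi\in C:(-1,\xi)\in P\}.$$

Both sets are convex, $0\in U$, and $[0,\xi]\subset U$ whenever $\xi\in U$.

Let $\xi\in C$. Since $\xi$ is not a multiplier, $f(x)+g(x)\xi<0$ for some $x$, and $g(x)\ne0$ by minimality. Dividing by $|g(x)|$, we obtain $d>0$ such that

$$(1,-\xi-d)\in P\qquad\text{or}\qquad(-1,\xi-d)\in P. \tag{4}$$

In the first case $\xi\in U$. Moreover $\xi\notin V$, for otherwise adding $(-1,\xi)$ would contradict (3). Likewise, in the second case $\xi\in V\setminus U$. Hence $C$ is the disjoint union of $U$ and $V$.

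For integers $j,k\ge1$, let

$$U_{jk}=\{\xi\in C: g(x)\le 1/k,\ f(x)\le-\xi/k\text{ for some }x\in X_j\},$$

$$V_{jk}=\{\xi\in C: g(x)\le -1/k,\ f(x)\le\xi/k\text{ for some }x\in X_j\}.$$

As $Q$ is convex and contains the origin, $U=\bigcup U_{jk}$ and $V=\bigcup V_{jk}$. Each of the sets $U_{jk}$, $V_{jk}$ is the projection of a closed subset of $X_j\times W$ along the compact factor, so it is closed. We shall need the following property.

$(\ast)$ *A nonempty upward directed subset of $U_{jk}$ has a majorant in $U$. A nonempty downward directed subset of $V_{jk}$ has a minorant in $V$.*

Indeed, associate with each member $\xi$ of the directed set the closed set of all $x\in X_j$ that satisfy the defining inequalities. These sets have the finite intersection property, so they have a common point $x$. Then $-kf(x)$ is the required majorant in the first case, and $kf(x)^+$ is the required minorant in the second.

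*Step 2: an additive gauge.* For $\xi\in C$, let

$$\gamma(\xi)=\inf\{t>0:\xi/t\in U\}\in[0,\infty].$$

The function $\gamma$ is increasing, positively homogeneous and subadditive. We have $\gamma\le1$ on $U$. Since $\gamma(\xi)<1$ implies $\xi\in U$, we have $\gamma\ge1$ on $V$.

In fact $\gamma$ is additive, by the usual argument for complementary convex sets. If $0<s<\gamma(\xi)$ and $0<t<\gamma(\eta)$, then $\xi/s$ and $\eta/t$ belong to $V$. So does their convex combination $(\xi+\eta)/(s+t)$, whence $\gamma(\xi+\eta)\ge s+t$. If $\gamma(\xi)$ or $\gamma(\eta)$ is zero, additivity follows from monotonicity and subadditivity.

Define the ideal

$$N=\{w\in W:\gamma(|w|)=0\}.$$

Note that $N_+\subset U$.

*Step 3: $N\neq\{0\}$.* Applying (4) to $0\in U$, we find $d_0\in U$ with $d_0>0$. If $\gamma(d_0)=0$, we are done. Otherwise put $e=d_0/\gamma(d_0)$, so that $\gamma(e)=1$, and take $d>0$ satisfying (4) for $\xi=e$.

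In the first case of (4), $e+d\in U$, and additivity gives $\gamma(d)=0$. In the second case, suppose that $\gamma(d)>0$. Then $td\in V$ for some $t>0$, and

$$\frac t{1+t}(-1,e-d)+\frac1{1+t}(-1,td)=\Big(-1,\frac t{1+t}e\Big)\in P .$$

This contradicts $\gamma\ge1$ on $V$. In both cases, therefore, $d\in N$.

*Step 4: $N$ is closed and satisfies* (i). The closed convex cone $F=\operatorname{cl}N_+$ is covered by the closed sets $U_{jk}$ and $V_{jk}$. Each $V_{jk}\cap F$ is nowhere dense in $F$, because it misses $N_+$. By Baire's theorem there are $j,k$, $\xi_0\in F$ and $\varepsilon>0$ such that $\xi_0+v\in U_{jk}$ for all $v\in F$ with $\|v\|\le\varepsilon$. Since $0\le v\le\xi_0+v$, it follows that

$$\{v\in F:\|v\|\le\varepsilon\}\subset U_{jk}. \tag{5}$$

This proves (i), with $r=\varepsilon/k$. It also shows that $\gamma(v)\le\|v\|/\varepsilon$ on $F$.

Let $v_n\in N_+$ converge to $v$. Then $|v-v_n|=\lim_l|v_l-v_n|\in F$, and

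$$\gamma(v)\le\gamma(v_n)+\gamma(|v-v_n|)\le\|v-v_n\|/\varepsilon\to0 .$$

Thus $F=N_+$. As the modulus is continuous, $N$ is closed.

*Step 5: $N$ is a projection band.* For $u\in C$, the set $D_u=N\cap[0,u]$ is upward directed and contains $0$. We claim that it has a majorant in $N$.

First consider $e\in C$ with $\gamma(e)=1$. By Step 4, the set

$$G=\{e+v:v\in N,\ |v|\le e\}\subset C$$

is closed. The identity $(e+v)+v^-=e+v^+$ shows that $\gamma=1$ on $G$. By Baire's theorem, some set $H$ among the $U_{jk}$ and the $V_{jk}$ contains a relative neighborhood in $G$ of a point $e+v_0$.

For $0<\delta<1$, put $\xi=e+(1-\delta)v_0$. The sets $\xi\pm\delta D_e$ lie in $G$, within distance $2\delta\|e\|$ of $e+v_0$. Fix $\delta$ so small that both lie in $H$.

- If $H$ is one of the $U_{jk}$, then by $(\ast)$ the set $\xi+\delta D_e$ has a majorant $a\in U$. We have $a\ge\xi$ and $1\ge\gamma(a)=1+\gamma(a-\xi)$. So $(a-\xi)/\delta$ belongs to $N$ and majorizes $D_e$.
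- If $H$ is one of the $V_{jk}$, then $\xi-\delta D_e$ has a minorant $b\in V$. We have $b\le\xi$ and $1=\gamma(b)+\gamma(\xi-b)\ge1+\gamma(\xi-b)$. So $(\xi-b)/\delta$ belongs to $N$ and majorizes $D_e$.

Now let $u\in C$ be arbitrary. By homogeneity we may suppose that $\|u\|\le\varepsilon$. By (5) and $(\ast)$, the set $D_u$ has a majorant $a\in U$. Either $a\in N$, or $0<\gamma(a)\le1$ and $D_u\subset D_e$ with $e=a/\gamma(a)$. The claim follows.

If $c\in N$ majorizes $D_u$, then $p=u\wedge c$ is the greatest element of $D_u$. For $v\in N_+$ we have $p+(v\wedge(u-p))\in D_u$, so $v\wedge(u-p)=0$. Hence $u-p\in N^\perp$, and $W=N\oplus N^\perp$.

*Step 6: properties* (ii) *and* (iii). If $v\in N^\perp\cap C_0$, then $\gamma(v)>0$, so $sv\in V_{jk}$ for some $s>0$ and some $j,k$. Take $x$ with $g(x)\le-1/k$ and $kf(x)\le sv$. Then $kf(x)^+\le sv$, and $f(x)^+\ne0$ because $0\notin V$. This proves (ii).

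Finally, if $g(x)<0$ for some $x$, then $f(x)^+/|g(x)|$ belongs to $V$, hence not to $N$. This proves (iii). ■

For continuous data, property (i) yields an order unit. The next lemma uses the iteration familiar from the open mapping theorem. For related results on convex sets, see Borwein, Lucet and Mordukhovich (2000).

LEMMA 2.1 *Let $N$ be an ideal, and suppose that each $v\in N_+$ with $\|v\|\le1$ is majorized by an element of a compact set $Z\subset W$. Let $z_1,\dots,z_n\in W$ be a $\frac12$-net for $Z$, and put $u=2\sum_i|z_i|$. Then $v\le\|v\|u$ for all $v\in N_+$.*

*Proof.* Let $v\in N_+$ with $\|v\|\le1$. Choose $z\in Z$ with $v\le z$, and $i$ with $\|z-z_i\|\le\frac12$. The element $v_1=(v-u/2)^+$ belongs to $N_+$ and satisfies $v_1\le|z-z_i|$. Hence $v\le u/2+v_1$ with $\|v_1\|\le\frac12$. Apply the same argument to $2v_1$, and continue. We obtain $v\le(1-2^{-k})u+v_k$ with $\|v_k\|\le2^{-k}$. Since $C$ is closed, $v\le u$. ■

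COROLLARY 2.1 *If the program in Theorem 2.1 is $\sigma$-compact, then $W=N\oplus N^\perp$ is a splitting. Under Slater's condition it is proper.*

*Proof.* Let $\pi$ be the band projection onto $N$. By (i), Lemma 2.1 applies to the compact set $Z=r^{-1}\pi(w_0-f(X_j))\subset N$. Choosing the net in $Z$, we get an order unit of $N$.

The set $\{t(f(x)-w_0)^+:t>0,\ x\in X\}$ is $\sigma$-compact, and so is its intersection with $N^\perp\setminus\{0\}$. By (ii), $N^\perp$ is $\sigma$-minorized. The last assertion is (iii). ■

## 3. Optimality conditions

Several constraints can be dualized one at a time. For $m\ge2$, consider two operations on programs:

(a) replace $X$ by $\{x:g_i(x)\le0\text{ for }i<m\}$ and keep only the constraint $g_m$;

(b) replace $f$ by $f+g_m\eta$, where $\eta\in C$, and delete the constraint $g_m$.

LEMMA 3.1 (i) *Both operations preserve each of the following: convexity, Slater's condition, $\sigma$-compactness and lower $\sigma$-compactness.*

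(ii) *Let a class of programs be stable under* (a) *and* (b). *If all minimal values of its members with $m=1$ have multipliers, then the same holds for all its members.*

*Proof.* (i) Operation (a) replaces $Q$ by its section $y_1=\dots=y_{m-1}=0$. Operation (b) replaces $Q$ by its image under the linear map $(y,w)\mapsto(y_1,\dots,y_{m-1},w+y_m\eta)$. So convexity is preserved.

The remaining assertions are immediate, except for the closedness of the epigraph in (b). Let $(x_\alpha,w_\alpha)\to(x,w)$ in $X_j\times W$, with $f(x_\alpha)+g_m(x_\alpha)\eta\le w_\alpha$. If $s<g_m(x)$, then eventually $f(x_\alpha)\le w_\alpha-s\eta$, whence $f(x)\le w-s\eta$. Let $s$ tend to $g_m(x)$.

(ii) A minimal value $w_0$ remains minimal after (a), and so has a multiplier $\xi_m$ for that program. Consequently $w_0$ is a minimal value of the program obtained by (b) with $\eta=\xi_m$. By induction it has a multiplier $(\xi_1,\dots,\xi_{m-1})$ there. Then $(\xi_1,\dots,\xi_m)$ is a multiplier for the original program. ■

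THEOREM 3.1 *Suppose that $\{0\}$ and $W$ are the only projection bands of $W$. If (1) is convex, lower $\sigma$-compact and satisfies Slater's condition, then every minimal value has a multiplier. This applies to $W=C(T)$ for every connected compact Hausdorff space $T$.*

*Proof.* The first assertion follows from Theorem 2.1 and Lemma 3.1. A decomposition of $C(T)$ into projection bands writes the constant $1$ as a sum of two disjoint nonnegative continuous functions. If $T$ is connected, one of them is $1$, and the corresponding band is $C(T)$. ■

The hypothesis of lower $\sigma$-compactness covers a standard infinite-dimensional setting:

(R) $X$ is a closed convex subset of a reflexive Banach space $E$, and $f:E\to W$ and $g_i:E\to\mathbb R$ are continuous and convex.

To see this, give $X$ the weak topology and take $X_j=\{x\in X:\|x\|\le j\}$. The epigraphs are closed and convex, hence weakly closed.

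THEOREM 3.2 *Let $W=L^1(\mu)$, where $\mu$ is a nonatomic probability measure. Under* (R), *every minimal value has a multiplier. No constraint qualification is required.*

*Proof.* The class (R) is stable under (a) and (b), so let $m=1$. Suppose that $w_0$ has no multiplier, and take $N$, $j$, $r$ from Theorem 2.1.

A continuous convex operator from a Banach space to a Dedekind complete Banach lattice has a continuous linear subgradient at each point (Valadier, 1972). Thus $f(x)\ge f(0)+Sx$ for a bounded linear operator $S$. Each element of $w_0-f(X_j)$ is then majorized by an element of the weakly compact set $Z=w_0-f(0)-S(X_j)$. By the Dunford–Pettis theorem, $Z$ is uniformly integrable.

The nonzero ideal $N$ contains the indicators of sets $A$ of arbitrarily small positive measure. Theorem 2.1(i), applied to $r1_A/\mu(A)$, gives $z\in Z$ with $\int_Az\,d\mu\ge r$. This contradicts uniform integrability. ■

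Theorem 3.1 also gives information in ordered spaces where operator multipliers are lacking. The notions of Section 1 used below make sense for any closed convex pointed cone.

COROLLARY 3.1 *Let $W$ be a Banach space ordered by a closed convex pointed cone $C$, not necessarily a lattice. Let $T\subset W^*$ be weak$^*$ compact and weak$^*$ connected, with $C=\{w:\theta(w)\ge0\text{ for all }\theta\in T\}$. Suppose that (1) is convex, $\sigma$-compact and satisfies Slater's condition, and let $x_0$ be feasible. Then $f(x_0)$ is minimal if and only if there is a weak$^*$ continuous $\lambda:T\to\mathbb R^m_+$ such that, for each $x\in X$, the function*

$$\theta\mapsto\theta(f(x)-f(x_0))+\langle\lambda(\theta),g(x)\rangle$$

*either vanishes identically on $T$ or takes a positive value.*

*Proof.* The evaluation map $\iota:W\to C(T)$ is bounded, linear and injective, and $\iota w\ge0$ if and only if $w\in C$. The program with objective $\iota f$ has the same solutions and satisfies the hypotheses of Theorem 3.1. The stated condition says exactly that $\lambda$ is a multiplier for $\iota f(x_0)$. ■

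For $W=\mathbb R^n$ one may take for $T$ the simplex of weights. Matrix multipliers then correspond to affine maps $\lambda$. The following example shows why continuous maps are needed.

EXAMPLE 3.1 Let $X=\mathbb R^2$, $f(x)=(x_1^2,x_2)$ and $g(x)=x_2^2-x_1$. The program is convex, satisfies Slater's condition, and has the minimal value $0$. With weights $(1-t,t)$, $t\in[0,1]$, the function in Corollary 3.1 is

$$(1-t)x_1^2+tx_2+\lambda(t)(x_2^2-x_1).$$

If $\lambda(0)>0$, it is negative on $[0,1]$ for $x=(2s^2,-s)$ and small $s>0$. If $\lambda(t)\le bt$ for some $b$, it is nonpositive and not identically zero for $x=(0,-s)$ and small $s>0$. So no Lipschitz $\lambda$ works, and in particular there is no matrix multiplier. For $\lambda(t)=\sqrt t$, however, nonpositivity at $t=0$ forces $x_1=0$, and nonpositivity for small $t>0$ then forces $x_2=0$.

## 4. Exact and intermediate duality without convexity

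In this section $W$ is separable and not $\sigma$-minorized.

LEMMA 4.1 *For every $\sigma$-compact linear subspace $M$ of $W$ there is $\xi\in C$ such that, for $w\in M$ and $y\in\mathbb R$,*

$$w+y\xi\le0\iff w\le0\ \text{ and }\ y\le0 .$$

*Proof.* The set $Z=\{w^+:w\in M\}\setminus\{0\}$ is $\sigma$-compact and invariant under multiplication by positive scalars. Put $R=C\setminus(Z+C)$.

Any $\xi\in R\setminus(M-C)$ has the required property. Indeed, let $w+y\xi\le0$. If $y>0$, then $\xi\le-w/y$, which is excluded. If $y<0$, then $w^+/|y|\le\xi$, whence $w^+=0$. The case $y=0$ and the converse implication are clear.

Suppose, then, that $R\subset M-C$. We shall show that $W$ is $\sigma$-minorized, a contradiction. Write $Z=\bigcup Z_n$ and $M=\bigcup M_n$ with compact $Z_n$ and $M_n$. The closed sets $Z_n+C$ and $M_n-C$ cover $C$.

Let $a\in R$ and let $N$ be the ideal generated by $a$. Since $N_+\subset R$, the sets $Z_n+C$ have nowhere dense traces on $\operatorname{cl}N_+$. As in the proof of (5), Baire's theorem gives $n$ and $\varepsilon>0$ with

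$$\{v\in N_+:\|v\|\le\varepsilon\}\subset M_n-C .$$

Apply Lemma 2.1, choosing the net in a fixed countable dense subset of $W$. We obtain an element $u$ of a countable set $\mathcal U\subset C$, independent of $a$, such that

$$0\le v\le a\ \Longrightarrow\ v\le\|v\|u. \tag{6}$$

For $u\in\mathcal U$, let $R_u$ be the set of $a\in R$ satisfying (6), and let $\Delta_u$ be a countable dense subset of $R_u$. Take $a\in R_u$ with $a\ne0$. Choose $k$ with $(a-u/k)^+\ne0$. Then choose $d\in\Delta_u$ with $\|d-a\|\le1/k$ and $(d-u/k)^+\neq0$. Since $0\le(d-a)^+\le d$, property (6) of $d$ gives $d-a\le u/k$. Therefore

$$0<(d-u/k)^+\le a .$$

Thus each element of $C_0$ majorizes either an element of $Z$ or one of the countably many nonzero elements $(d-u/k)^+$. So $W$ is $\sigma$-minorized. ■

THEOREM 4.1 *Let $W$ be separable and not $\sigma$-minorized. Let $f(X)$ be contained in a $\sigma$-compact subset of $W$, and let $m\ge1$. There is $\xi\in C^m$ with the following properties for every $g:X\to\mathbb R^m$.*

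(i) *If a minimal value $w_0$ satisfies (2), then a multiplier for $w_0$ is obtained from $\xi$ by replacing $\xi_i$ with $0$ for $i\notin I$.*

(ii) *If $X$ is compact and $f,g$ are continuous, then*

$$\min\Phi\subset\liminf_{k\to\infty}\ \min L(X,\xi/k),$$

*that is, each minimal value is the norm limit of points $w_k\in\min L(X,\xi/k)$.*

*Proof.* The linear span of a $\sigma$-compact set is $\sigma$-compact, so $f(X)$ lies in a $\sigma$-compact subspace $M$. Choose $\xi_1,\dots,\xi_m$ successively, applying Lemma 4.1 to $M+\operatorname{span}\{\xi_1,\dots,\xi_{i-1}\}$ at the $i$-th step. Using their properties in the reverse order, we get, for $w\in M$ and $y\in\mathbb R^m$,

$$w+\xi y\le0\iff w\le0\ \text{ and }\ y\le0 . \tag{7}$$

(i) Suppose that $f(x)+\sum_{i\in I}g_i(x)\xi_i\le w_0$. By (7), $f(x)\le w_0$ and $g_i(x)\le0$ for $i\in I$. By (2), the supposed inequality is an equality.

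(ii) Let $w_0\in\min\Phi$. Among the feasible points with $f(x)=w_0$, choose $x_0$ minimizing $\sum_ig_i$. If $L(x,\xi/k)\le L(x_0,\xi/k)$, then (7) gives $f(x)\le w_0$ and $g(x)\le g(x_0)\le0$. Hence $f(x)=w_0$ by minimality, and $g(x)=g(x_0)$ by the choice of $x_0$. So $w_k=w_0+\xi g(x_0)/k$ belongs to $\min L(X,\xi/k)$, and $w_k\to w_0$. ■

REMARK 4.1 El Ghali (2000, Section 4) asked when one filter of multipliers approximates all minimal values. Part (ii) gives a positive answer for compact programs in these lattices, without convexity. For equality constraints, written as pairs of inequalities, every minimal value satisfies (2) with $I=\{1,\dots,m\}$. The single operator $\xi$ is then a multiplier for all of them. Since $\xi$ does not depend on $g$, it certifies optimality but does not measure sensitivity.

## 5. Classification of the exact duality schemes

### 5.1. Proof of Theorem 1.1

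The conditions in (i) and (ii) are sufficient by Corollary 2.1 and Lemma 3.1. The condition in (iii) is sufficient by Theorem 4.1(i).

To prove necessity we construct compact sets $X\subset\mathbb R\times W$, always with $g(y,w)=y$ and $f(y,w)=w$. Given a $\sigma$-compact set $Z=\bigcup Z_n\subset C_0$ with $Z_n$ compact, choose $\varepsilon_n\in(0,1/n]$ such that $\varepsilon_n\|z\|\le1/n$ on $Z_n$. The set

$$S_Z=\{(0,0)\}\cup\bigcup_n\{(-2\varepsilon_n,\varepsilon_nz):z\in Z_n\}$$

is compact. If $\xi\ge z\in Z_n$, then $\varepsilon_nz-2\varepsilon_n\xi<0$. So, whenever $X\supset S_Z$, no element of $Z+C$ is a multiplier for $0$.

*Necessity in* (iii). Suppose that $Z\subset C_0\subset Z+C$. Fix $c>0$ and put $X=S_Z\cup\{(1,-c)\}$. The origin is the only feasible point with $f\le0$, so $0$ is a tight minimal value. No element of $C_0$ is a multiplier, and the point $(1,-c)$ excludes $\xi=0$.

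*Necessity in* (i) *and* (ii). Let $W=W_1\oplus W_2$ be a splitting, with projection $\pi_2$ onto $W_2$. Let $e$ be an order unit of $W_1$, and let $Z$ be a set witnessing that $W_2$ is $\sigma$-minorized. Put

$$\Gamma=\{(t^2,-te):0\le t\le1\},\qquad S=S_Z\cup\Gamma,\qquad X=\operatorname{cl}\operatorname{conv}S .$$

The set $X$ is compact and convex. Slater's condition holds if $W_2\ne\{0\}$, because then $Z\neq\emptyset$.

Let $(y,w)\in X$ with $y\le0$ and $w\le0$. This point is the barycenter of a probability measure $\nu$ on $S$. We have $\pi_2f\ge0$ on $S$ and $\int\pi_2f\,d\nu=\pi_2w\le0$. For each positive functional $\varphi$, the continuous function $\varphi\pi_2f$ therefore vanishes on the support of $\nu$. Positive functionals separate the points of $W$, so this support lies in $\Gamma$. Now $\int g\,d\nu=y\le0$ forces $\nu$ to be concentrated at the origin. Hence $0$ is a tight minimal value.

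Let $\xi\in C$. If $\pi_2\xi\ne0$, then $\xi\in Z+C$, so $\xi$ is not a multiplier. If $\pi_2\xi=0$, then $\xi\le se$ for some $s>0$, and $-te+t^2\xi<0$ for small $t>0$. So $0$ has no multiplier. Thus (D2) fails, and (D3) fails if the splitting is proper. ■

Since the minimal value in the last construction is tight, (D1) implies (D2) in every Banach lattice. Clearly (D2) implies (D3).

### 5.2. The classical spaces

COROLLARY 5.1 *Let $T\neq\emptyset$ be a second countable locally compact Hausdorff space, and let $W=C_0(T)$ be the lattice of continuous functions vanishing at infinity. Then:*

(i) *(D1) fails;*

(ii) *(D2) holds if and only if $T$ has no nonempty compact open subset;*

(iii) *(D3) holds if and only if $T$ has no nonempty compact open subset different from $T$.*

*In particular, for compact $T$, (D3) holds if and only if $T$ is connected.*

*Proof.* For each nonempty member of a countable base, choose a nonzero nonnegative continuous function with compact support in it. The positive rational multiples of these functions show that every ideal of $W$ is $\sigma$-minorized. The projection bands are the spaces $C_0(T')$ with $T'$ open and closed in $T$. Such a space has an order unit exactly when $T'$ is compact. Apply Theorem 1.1. ■

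COROLLARY 5.2 (i) *All three schemes hold in $L^p[0,1]$ for $1\le p<\infty$.*

(ii) *In $L^\infty[0,1]$, (D3) holds, while (D1) and (D2) fail.*

(iii) *All three schemes fail in $\mathbb R^n$ for $n\ge2$, in $c_0$, and in $\ell^p$ for $1\le p\le\infty$.*

*Proof.* We first show that no nonzero ideal $N$ of $L^p[0,1]$, $1\le p\le\infty$, is $\sigma$-minorized. Let $\mu$ be Lebesgue measure, and take $1_A\in N$ with $\mu(A)>0$. Let $Z_1,Z_2,\dots$ be nonempty compact subsets of $N\cap C_0$. They are compact in $L^1$, so $\beta_n=\min_{z\in Z_n}\int z\,d\mu>0$.

Put $\alpha_n=2^{-n-1}\mu(A)$, and take a finite $(\alpha_n\beta_n/2)$-net in $Z_n$ for the $L^1$ norm. By Lyapunov's theorem, the range of a nonatomic finite-dimensional vector measure is convex. Hence there is a set $E_n$ such that $\mu(E_n)=\alpha_n$ and $\int_{E_n}z\,d\mu=\alpha_n\int z\,d\mu$ for each $z$ in the net. It follows that $\int_{E_n}z\,d\mu>0$ for all $z\in Z_n$. The indicator of $A\setminus\bigcup E_n$ is then a nonzero element of $N$ that majorizes no element of $\bigcup Z_n$.

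Consequently $L^p[0,1]$ has no proper splitting. It has a splitting exactly when it has an order unit, that is, when $p=\infty$. Theorem 1.1 gives (i) and (ii).

For (iii), let $e_k$ be the coordinate vectors. The band $\mathbb Re_1$ has an order unit, and its complement is $\sigma$-minorized by the vectors $e_k/j$ with $k\ge2$ and $j\ge1$. This is a proper splitting. ■

### 5.3. The role of the hypotheses

REMARK 5.1 *The constraints cannot be replaced by an arbitrary cone constraint, in any lattice of dimension at least two.* Take disjoint $u,v>0$ and let

$$X=\mathbb R^2,\quad f(x)=x_1u+x_2v,\quad g(x)=(x_1,x_2,-1),\quad K=\Big\{y:y_3\ge\sqrt{y_1^2+y_2^2}\Big\}.$$

The constraint $g(x)\in-K$ describes the unit disc and is strictly feasible. The value $-u$ is minimal and is attained at $(-1,0)$. A linear multiplier $\xi$ with $\xi(K)\subset C$ must vanish at $(1,0,1)$. Differentiating $\xi(\cos s,\sin s,1)\ge0$ at $s=0$ from both sides gives $\xi(0,1,0)=0$. But then $L((-1,-1),\xi)=-u-v<-u$.

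REMARK 5.2 *Some compactness is needed in Theorem 3.1.* For $W=C[0,1]$, let

$$X=\{(u,s)\in W\times\mathbb R:u(0)\ge s^2\},\qquad f(u,s)=u,\qquad g(u,s)=\|u\|^2-s .$$

This convex program satisfies Slater's condition and has the minimal value $0$. Let $\xi\ge0$ and let $s>0$ be small. If $\xi(0)>0$, then $L<0$ at $(s^2\xi/\xi(0),s)$. If $\xi(0)=0$, then $L<0$ at $(-sh,0)$, where $h(t)=\xi(t)+t$. So there is no multiplier.

REMARK 5.3 *Theorem 3.2 fails in $L^p[0,1]$ for $1<p<\infty$.* Put $A=[0,\frac12]$ and $B=(\frac12,1]$, and let

$$X=\Big\{(u,v,s)\in L^p(A)\times L^p(B)\times\mathbb R:\ v\ge0,\ s^2\le\int v\,d\mu\Big\},$$

with $f=u+v$ and $g=\|u\|_p^2-s$. Both (R) and Slater's condition hold, and $0$ is a minimal value. Let $\xi\in L^p$ be nonnegative and let $s>0$ be small. If $\xi1_B\ne0$, then $L<0$ at $(0,s\xi1_B/2,s)$. Otherwise $L<0$ at $(-s(\xi+1_A),0,0)$. Thus there is no multiplier in $L^p$, although Theorem 3.2 provides one in $L^1$. In particular, Theorem 1.1 does not extend unchanged to lower $\sigma$-compact programs.
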